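\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\la}{\lambda}
\newcommand{\eop}{\hfill $\blacksquare$}
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{A simple stability proof for the approximate closed-loop system of a
dynamic pricing scheme for high-occupancy-toll lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Wang, and Lou proposed a feedback pricing scheme for high-occupancy-toll
(HOT) lanes that needs no knowledge of the lane-choice model. For constant
demands, they approximated the closed loop by a time-varying switching system in
the queue length and the residual capacity. Their main theorem states that this
approximate system is asymptotically stable for all positive controller
coefficients. Their argument checks the eigenvalues of the two modes, which by
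itself accounts for neither the switching nor the time dependence.

In this study we prove the theorem from one integrating factor, without
eigenvalues and without separating the modes. The growth rate of the queue has an
integrable upper bound, so the queue length converges; the residual capacity then
converges too, and both limits must be zero. The proof gives global asymptotic
stability of the approximate system under the original assumptions, and it also
covers the logit model, for which the gain is unbounded. A separate short argument
gives an explicit exponential rate. Like the original theorem, these results
concern the approximate system rather than the full nonlinear closed loop.
\end{abstract}

\section{Introduction}

High-occupancy-toll (HOT) lanes sell the capacity left over by high-occupancy
vehicles (HOVs) to single-occupancy vehicles (SOVs) that would otherwise queue on
the general purpose (GP) lanes. The operator aims at an ideal state in which the
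HOT lanes have neither a queue nor unused capacity. Since the drivers' values of
time are unknown, the price has to be found by feedback, and one needs to know that
the feedback brings the traffic back to the ideal state after a disturbance.

In \citep{yin2009}, this pricing problem was posed with point queues and a logit
lane-choice model. In \citep{wang2020}, the residual capacity was introduced, the
value of time was estimated by an integral controller, and Gaussian and exponential
patterns of convergence were identified. In \citep{jin2020}, two integral
controllers were combined into a scheme that is independent of the lane-choice
model. For constant demands and large times, the closed loop was approximated near
the ideal state by a planar system with two linear modes. The main result, Theorem
5.1 of that paper, is the asymptotic stability of this system.

The argument in \citep{jin2020} is that the eigenvalues of each mode have negative
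real parts. Two more steps are needed to make it a proof. First, switching between
stable modes can be destabilizing \citep{liberzon2003}. A continuous,
time-invariant, planar system with two stable linear modes is indeed stable, but
this is a theorem in its own right \citep{camlibel2003,iwatani2004,llibre2021},
and it fails in higher dimensions \citep{llibre2021}. Second, the modes here depend
on time, and eigenvalues at frozen times do not decide the stability of a
time-varying system; we give an example in Section 3.2. For the logit model the
coefficients even grow without bound, so that the system is not a small
perturbation of a time-invariant one.

In this study we show that the eigenvalues and both of these steps can be dropped.
We use instead the fact that a queue length is nonnegative. Because of it, any
overload of the HOT lanes decays exponentially, whichever mode is active, and the
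theorem follows in a few lines. The model and the stability statement are those of
\citep{jin2020}. The tools are from elementary calculus: an integrating factor, the
convergence of a bounded monotone function, and l'H\^opital's rule. No result of
stability theory is invoked.

Section 2 recalls the model. Section 3 contains the proof, followed by an
independent estimate of the convergence rate. Section 4 evaluates the rate in two
examples, and Section 5 concludes.

\section{Definitions of variables and the closed-loop system}

\subsection{Definitions of variables}

We keep the notation of \citep{jin2020}:
\begin{itemize}
\item $q_1$ and $q_2$ are the constant demands of HOVs and SOVs, and $C_1$ and
$C_2$ the capacities of the HOT and GP lanes. The corridor is congested:
$w_0=(q_1+q_2-C_1-C_2)/C_2>0$.
\item $\la_1(t)\geq 0$ is the queue length on the HOT lanes.
\item $\zeta(t)$ is the residual capacity of the HOT lanes, i.e., $C_1$ minus their
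arrival rate. It is negative when they are overloaded.
\item $u(t)$ is the price, and $w(t)$ the queueing time saved by paying it.
\end{itemize}
Lane choices are described by a relation $u=A(\zeta)w+B(\zeta)$. The operator
charges $u=aw+b$, where $\dot a=K_1\la_1-K_2\zeta$ and $\dot b=K_3\la_1-K_4\zeta$.
Throughout we assume that
\begin{equation}\label{assumptions}
K_1,K_2,w_0>0,\qquad A'(0)\geq0,\qquad B'(0)\geq 0,\qquad A'(0)+B'(0)>0.
\end{equation}
Condition (18) of \citep{jin2020} also asks for $A'(0)>0$. We allow $A'(0)=0$ so as
to include the logit model, in which $A$ is constant.

\subsection{The approximate switching system}

The subject of the stability theorem is system (29) of \citep{jin2020}:
\begin{subequations}\label{system}
\begin{align}
\dot\la_1(t)&=\max\Big\{-\frac{\la_1(t)}{\epsilon},\,-\zeta(t)\Big\},\label{queue}\\
\dot\zeta(t)&=k(t)\,\big(r\la_1(t)-\zeta(t)\big),\label{residual}
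\end{align}
\end{subequations}
where we have abbreviated
\begin{equation}\label{gain}
r=\frac{K_1}{K_2},\qquad k(t)=\frac{K_2}{A'(0)+\frac{B'(0)}{w_0t}}.
\end{equation}
The system starts at any time $t_0>0$ from any $\la_1(t_0)\geq0$ and
$\zeta(t_0)=\zeta_0\in\mathbb R$. By \eqref{assumptions}, the gain $k(t)$ is
continuous, positive, and nondecreasing. Hence
\begin{equation}\label{lower}
k(t)\geq k_0\equiv k(t_0)>0\qquad\text{for } t\geq t_0.
\end{equation}

In the point queue model of \citep{jin2015}, $\epsilon$ is an infinitesimal. This
can be read either as a small positive number or as a limit, and our proofs apply
to both readings.
\begin{itemize}
\item For any fixed $\epsilon>0$, the right-hand side of \eqref{system} is globally
Lipschitz in the state on bounded time intervals, so there is a unique solution on
$[t_0,\infty)$. The queue length stays nonnegative, since
$e^{t/\epsilon}\la_1(t)$ is nondecreasing by \eqref{queue}.
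\item For $\epsilon=0$, we read $\la_1/\epsilon$ as $\infty$ when $\la_1>0$ and as
$0$ when $\la_1=0$, which gives the queue of \citep{vickrey1969}. A solution is
then a locally absolutely continuous pair with $\la_1\geq 0$ that satisfies
\eqref{residual} everywhere and \eqref{queue} almost everywhere; statements about
$\dot\la_1$ are meant almost everywhere.\footnote{Such a solution exists: follow
the linear system with $\dot\la_1=-\zeta$ until the first time, if any, at which
$\la_1=0$ and $\zeta\geq0$, and continue with $\la_1=0$ and $\dot\zeta=-k\zeta$.}
\end{itemize}

\section{Stability property of the equilibrium state}

\subsection{Asymptotic stability}

The ideal state $(\la_1,\zeta)=(0,0)$ is an equilibrium of \eqref{system}. The
following theorem contains Theorem 5.1 of \citep{jin2020}.

\begin{theorem}\label{thm:stability}
Assume \eqref{assumptions}, and let $\epsilon\geq0$ and $t_0>0$. Every solution of
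\eqref{system} with $\la_1(t_0)\geq0$ satisfies
\begin{equation}\label{bounds}
\la_1(t)\leq M\equiv\la_1(t_0)+\frac{|\zeta_0|}{k_0},\qquad
|\zeta(t)|\leq|\zeta_0|+rM\qquad\text{for }t\geq t_0,
\end{equation}
and converges to $(0,0)$. Thus the ideal state is globally asymptotically stable.
\end{theorem}

\noindent{\em Proof}. Let $E(t)=\exp\int_{t_0}^tk(s)\,ds$, so that
$E(t)\geq e^{k_0(t-t_0)}$ by \eqref{lower}. Then \eqref{residual} becomes
\begin{equation}\label{identity}
\frac{d}{dt}\big(E\zeta\big)=r\la_1\dot E.
\end{equation}
The right-hand side is nonnegative, so $-\zeta(t)\leq|\zeta_0|/E(t)$. Since also
$-\la_1/\epsilon\leq0$, \eqref{queue} gives
\[
\dot\la_1(t)\leq|\zeta_0|\,e^{-k_0(t-t_0)}.
\]
Hence the nonnegative function $\la_1(t)+|\zeta_0|e^{-k_0(t-t_0)}/k_0$ is
nonincreasing. It follows that $\la_1(t)\leq M$ and that $\la_1(t)$ has a limit
$\ell\geq0$. Integrating \eqref{identity} now gives
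$|E\zeta|\leq|\zeta_0|+rM(E-1)$. This proves \eqref{bounds}, and with it Lyapunov
stability.

By \eqref{identity} and l'H\^opital's rule,\footnote{We use the following form
\citep[Theorem 5.13]{rudin1976}: if $f$ and $E$ are differentiable, $\dot E>0$,
$E\to\infty$, and $\dot f/\dot E\to L$, then $f/E\to L$. The numerator need not
tend to infinity.} $\zeta=(E\zeta)/E\to r\ell$. If $\ell>0$, then \eqref{queue}
gives $\dot\la_1\to-\min\{\ell/\epsilon,\,r\ell\}<0$, which is impossible for a
nonnegative function. Therefore $\ell=0$, and $(\la_1,\zeta)\to(0,0)$. \eop

\subsection{Discussion of the proof}

In traffic terms, an initial overload can add at most $|\zeta_0|/k_0$ vehicles to
the queue, and a standing queue would raise the price until there is spare capacity
to discharge it. The device of adding the tail of an integrable bound to obtain a
monotone function is standard; it is the deterministic idea behind the lemma of
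\citep{robbins1971}.

Apart from continuity, the only property of the gain that we used is the lower
bound \eqref{lower}. The eigenvalue argument uses only $k(t)>0$, and this is not
enough. If \eqref{gain} is replaced by $k(t)=1/t^2$, the eigenvalues of both modes
still have negative real parts at every $t$. Yet for every $c>0$, the pair
$\la_1=0$, $\zeta=ce^{1/t}$ solves \eqref{system} and does not approach the ideal
state.

Negative queue lengths have no physical meaning, but for $\epsilon>0$ the equations
still make sense there, and global asymptotic stability extends to the whole plane.
As long as $\la_1<0$, \eqref{queue} gives
$|\la_1(t)|\leq|\la_1(t_0)|e^{-(t-t_0)/\epsilon}$, and \eqref{identity} gives
$|\zeta(t)|\leq|\zeta_0|+r|\la_1(t_0)|$. If $\la_1$ stays negative, then
$\zeta\to0$ by l'H\^opital's rule as before. Otherwise Theorem \ref{thm:stability}
applies from the first zero of $\la_1$, where the gain is still at least $k_0$.

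\subsection{Rate of convergence}

The proof of the stability theorem is complete, and this subsection is an
independent supplement. The simulations in \citep{jin2020} suggest exponential
convergence. For \eqref{system} this can be confirmed with a piecewise linear
Lyapunov function, a classical tool surveyed in \citep{blanchini1999}. With
$1/0=\infty$, we define
\[
\mu=\min\Big\{r,\ \frac{k_0}{3},\ \frac1\epsilon\Big\},\qquad
V=\max\Big\{2\la_1-\frac{\zeta}{\mu},\ \la_1,\ \frac{\zeta}{2r}\Big\}.
\]
For $\la_1\geq0$ we have $\la_1\leq V$ and $|\zeta|\leq2rV$.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:stability}, every solution of
\eqref{system} with $\la_1(t_0)\geq0$ satisfies
$V(t)\leq V(t_0)e^{-\mu(t-t_0)}$ for $t\geq t_0$.
\end{theorem}

\noindent{\em Proof}. Along a solution, $V$ and its three entries are locally
absolutely continuous, hence differentiable at almost every $t$. At such a time,
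$\dot V$ equals the derivative of any entry that attains the maximum, because $V$
minus that entry has a minimum there. There are three cases.
\begin{itemize}
\item If $\zeta\leq\mu\la_1$, then $V=2\la_1-\zeta/\mu$, $\dot\la_1=-\zeta$, and
$\dot\zeta\geq3\mu(\mu\la_1-\zeta)$. So $\dot V\leq\zeta-3\mu\la_1\leq-\mu V$.
\item If $\mu\la_1\leq\zeta\leq2r\la_1$, then $V=\la_1$, and
$\dot V=-\min\{\la_1/\epsilon,\zeta\}\leq-\mu V$.
\item If $\zeta\geq2r\la_1$, then $V=\zeta/(2r)$, and
$\dot\zeta\leq-k_0\zeta/2$. So $\dot V\leq-\mu V$.
\end{itemize}
Thus $e^{\mu t}V(t)$ is nonincreasing. \eop

\section{Examples}

We evaluate the rate for the data in Section 6 of \citep{jin2020}, with time in
minutes: $C_1=C_2=30$, $q_1=10$, $q_2=60$, $K_1=K_2=0.1$, and $\epsilon=1/600$.
Then $w_0=1/3$ and $r=1$.

\subsection{The logit model}

Here $A(\zeta)=\frac12$ and $B(\zeta)=\ln\frac{40+\zeta}{20-\zeta}$. Thus $A'(0)=0$
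and $B'(0)=3/40$, and the gain $k(t)=4t/9$ is unbounded. Both theorems apply, with
$\mu=\min\{1,4t_0/27\}$ per minute.

\subsection{The vehicle-based user equilibrium model}

For exponentially distributed values of time with mean $1/2$, we have
$A(\zeta)=\frac12\ln\frac{60}{20-\zeta}$ and $B(\zeta)=0$. Thus $A'(0)=1/40$,
$k(t)=4$, and $\mu=1$ per minute. Since $(\la_1,\zeta)=(e^{-2t},2e^{-2t})$ solves
\eqref{system}, this rate is within a factor of two of the best possible.

\section{Conclusion}

We proved the stability theorem of \citep{jin2020} from the identity
\eqref{identity} and the nonnegativity of the queue length. Under
\eqref{assumptions}, the ideal state of the approximate system \eqref{system} is
globally asymptotically stable for every $\epsilon\geq0$, and the switching between
its modes never has to be examined. We also obtained an explicit exponential rate
for the same system.

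Two questions lie outside both the original theorem and this study.
\begin{itemize}
\item The system \eqref{system} omits nonlinear terms and the dynamics of $b(t)$. A
stability proof for the full closed loop would have to control them, and the
function $V$ may be a useful starting point.
\item In practice prices are updated at discrete times and from delayed
measurements. It would be useful to know how large these intervals and delays can
be before stability is lost.
\end{itemize}

\end{document}
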